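# Quasi-Monte Carlo Features on Large Domains: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed compact set, $M$ Fourier features built from the Halton sequence approximate the Gaussian kernel with uniform error $1/M$ up to logarithms, against $1/\sqrt M$ for Monte Carlo (MC) features. We ask how large the domain can be before this advantage is lost. On a box of volume $V$, measured in bandwidths, the known bound is $V/M$. We show that the correct order is $V^{2/3}/M$, in two senses. The exponent $2/3$ is exact for the worst box when the Halton bases are at least 37. It is also the limiting exponent for cubes and the standard bases as the dimension grows. In every dimension, Halton features can have error $M^{-1/3}$, which is polynomially worse than MC. Nested scrambling removes this effect: it gives error $\sqrt{\min(V,M)}/M$ up to logarithms, and no sequence of equally weighted features does better. Our method also shows that Halton features beat MC for the Laplacian kernel, which earlier theory excludes.

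## 1. Introduction

Fourier features (Rahimi & Recht, 2007) replace a shift invariant kernel $K$ on $\mathbb R^d$ by

$$
K_M(\mathbf x,\mathbf x')=\frac2M\sum_{n=1}^M\cos\big(\mathbf x^\top Q(\mathbf t_n)+2\pi b_n\big)\cos\big(\mathbf x'^\top Q(\mathbf t_n)+2\pi b_n\big). \tag{1}
$$

Here $(\mathbf t_n,b_n)\in(0,1)^{d+1}$, and $Q$, applied coordinatewise, is the marginal quantile function of the spectral measure. With $\mathbf z=\mathbf x-\mathbf x'$, we consider three kernels:

1. Gaussian kernel $e^{-\|\mathbf z\|_2^2/2}$: $Q=\Phi^{-1}$, where $\Phi$ is the standard normal distribution function.
2. Cauchy kernel $\prod_i(1+z_i^2)^{-1}$: $Q(t)=-Q(1-t)=\log(2t)$ for $t\le1/2$.
3. Laplacian kernel $e^{-\|\mathbf z\|_1}$: $Q(t)=-\cot\pi t$.

For $D_1,\dots,D_d\ge1$, put

$$
\mathcal X=\prod_{i=1}^d[-D_i,D_i],\qquad V=\prod_{i=1}^dD_i,\qquad \mathcal E_M=\sup_{\mathbf x,\mathbf x'\in\mathcal X}|K_M(\mathbf x,\mathbf x')-K(\mathbf x,\mathbf x')|.
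$$

Enlarging the domain is equivalent to shrinking the bandwidth: a fixed domain with length scale $\sigma$ has $V\asymp\sigma^{-d}$.

For the first two kernels, i.i.d. points give $\mathcal E_M=O_P(\sqrt{\log(MV)/M})$, so the domain hardly matters (Sutherland & Schneider, 2015). Huang, Sun & Huang (2024) use quasi-Monte Carlo (QMC) points from the Halton sequence and obtain $\mathcal E_M=O((\log M)^{2d+1}/M)$. On cubes their constant is proportional to $V$ (see their Remark 2.4), so the bound improves on MC only for $V\ll M^{1/2}$. We ask whether Halton features really lose to MC on large domains, and if so, where.

**Our contributions:** For the Gaussian kernel we prove upper and lower bounds governed by $V^{2/3}/M$ (Theorems 2.1 and 2.2), which crosses the MC rate at $V=M^{3/4}$. The obstruction is the inflection point of $\Phi^{-1}$ at the center of the unit interval. The Cauchy kernel has no such degeneracy, and its limiting exponent is $1/2$. For the Laplacian kernel on a fixed domain we obtain the deterministic rate $M^{-4/7}$, up to logarithms (Theorem 2.5). Finally, we determine the optimal dependence on $V$ among all feature sequences and show that scrambling attains it (Theorems 3.1 and 3.2).

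### 1.1. The Halton Sequence

Let $s=d+1$ and let $p_1,\dots,p_s$ be distinct primes. The *standard bases* are the first $s$ primes, in order. For $n=\sum_{j\ge1}n_jp^{j-1}$ written in base $p$, put $\phi_p(n)=\sum_jn_jp^{-j}$. The Halton sequence is

$$
\mathbf h_n=(\mathbf t_n,b_n)=(\phi_{p_1}(n),\dots,\phi_{p_s}(n)),\qquad n\ge1.
$$

A *$p$-interval* is a set $[ap^{-k},(a+1)p^{-k})\subset[0,1)$ with integers $a,k\ge0$. The Chinese remainder theorem gives the following.

**Fact 1.1.** *Let $q_i$ be a power of $p_i$. Products of $p_i$-intervals of lengths $1/q_i$ correspond bijectively to residue classes modulo $\prod_iq_i$, and $\mathbf h_n$ lies in the box corresponding to $n$. In particular, such a box of volume $v$ contains between $Lv-1$ and $Lv+1$ of any $L$ consecutive points.*

We write $e(y)=e^{2\pi\mathrm iy}$. Positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. They depend only on $d$, the bases, the kernel and, where it appears, $\varepsilon$.

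### 1.2. Related Literature

The dependence of the MC error on the domain is studied by Sriperumbudur & Szabó (2015). Avron et al. (2016) analyze QMC features through a mean square error over a box. The closest results to ours are those of Huang et al. (2024) and their extension to scrambled nets by Huang & Huang (2025). Both use absolute bounds on derivatives of the integrand, and so do not exploit its oscillation. The effect of the bandwidth on other quadrature features is discussed by Li et al. (2023) and Belhadji et al. (2024).

We borrow several tools. The analysis of Halton points by $p$-adic characters follows Hellekalek (2009) and Hellekalek et al. (2016). The $L^1$ estimate for digit products is the method of Fouvry & Mauduit (1996) and Mauduit & Rivat (2010), and Spiegelhofer (2014) combines such estimates with local linearization in a different problem. The appearance of cube roots at a degenerate stationary point is classical, and related aliasing is known for unequally spaced antenna arrays (Ishimaru, 1962). Our treatment of scrambling uses the multiresolution decomposition of Owen (1997); see Owen & Pan (2024) for Halton points. Theorem 3.2 uses a standard rank argument (cf. Alon, 2009).

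### 1.3. Organization

Section 2 treats deterministic Halton features, and Section 3 treats scrambled features and optimality. Appendix A discusses the constants and the range $V>M$. Appendices B and C contain the proofs.

## 2. Halton Features on Large Domains

Our exponents involve the quantities

$$
\rho_p(y)=\Big|\frac1p\sum_{j=0}^{p-1}e(jy)\Big|,\qquad \Lambda_p=\max_y\sum_{a=0}^{p-1}\rho_p\Big(y+\frac ap\Big),\qquad \eta_p=\frac{\log\Lambda_p}{\log p}.
$$

As recalled in Appendix A.1, $0<\eta_p\le1/2$ for all $p$, $\eta_p<1/3$ for $p\ge37$, and $\eta_p=O(\log\log p/\log p)$ as $p\to\infty$.

### 2.1. The Gaussian Kernel

**Theorem 2.1** (Upper bound)**.** *Let $\gamma_p=\max\{2/3,(1+\eta_p)/2\}$. For the Gaussian kernel, every box $\mathcal X$ and every $M\ge2$,*

$$
\mathcal E_M\le C\,\frac{(\log M)^{2d+2}}{M}\prod_{i=1}^dD_i^{\gamma_{p_i}}.
$$

*The product is always at most $V^{3/4}$, and it equals $V^{2/3}$ if $p_1,\dots,p_d\ge37$. On the cube $[-D,D]^d$ it is at most $D^{(2d+1)/3}$ for every choice of bases.*

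**Theorem 2.2** (Lower bounds)**.** *Consider the Gaussian kernel and any bases.*

*(i) Let $D=\max_iD_i\ge C$ and $N\ge CD$. For at least $cN$ integers $M\in[N,2N]$,*

$$
\mathcal E_M\ge c\,D^{2/3}/M.
$$

*(ii) Let $d\ge2$, $\varepsilon>0$, $\mathcal X=[-D,D]^d$ with $D\ge C$, and $N\ge V$. For at least $cN$ integers $M\in[N,2N]$,*

$$
\mathcal E_M\ge c\,D^{\frac23\sum_{i=1}^d(1-\eta_{p_i})-\varepsilon}/M.
$$

The proofs are in Appendices B.3 and B.4. To compare the bounds, let $\gamma_{\rm box}$ be the infimum of those $\gamma$ for which, for every $\varepsilon>0$, we have $\mathcal E_M=O(V^\gamma M^{-1+\varepsilon})$ uniformly over $M$ and over all boxes. Define $\gamma_{\rm cube}$ in the same way using only cubes. Taking $N\asymp V$ in Theorem 2.2, with a single long side in part (i), gives the following.

**Corollary 2.3** (Two-thirds law)**.** *For the Gaussian kernel, $2/3\le\gamma_{\rm box}\le3/4$, and $\gamma_{\rm box}=2/3$ if $p_1,\dots,p_d\ge37$. For the standard bases, as $d\to\infty$,*

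$$
\frac23-O\Big(\frac{\log\log d}{\log d}\Big)\le\gamma_{\rm cube}\le\frac23+\frac1{3d}.
$$

*Remark* 2.4 (Comparison with MC). In every dimension and for all bases, Theorem 2.2(i) with $N\asymp D$ gives $\mathcal E_M\ge cM^{-1/3}$ on a domain where MC has error $O_P(\sqrt{\log M/M})$. More generally, let $V=M^v$ and let the bases be at least 37. If $v<3/4$, Halton features are polynomially better than MC on every box. If $v>3/4$, they are polynomially worse on some boxes, for a positive proportion of $M$. These statements concern uniform kernel error, not prediction risk. We do not determine $\gamma_{\rm box}$ exactly when small bases are present, nor $\gamma_{\rm cube}$ for fixed $d\ge2$.

### 2.2. The Cauchy and Laplacian Kernels

**Theorem 2.5.** *For all bases, every box $\mathcal X$ and every $M\ge2$,*

$$
\mathcal E_M\le C(\log M)^{2d+2}\times
\begin{cases}
M^{-1}\prod_{i=1}^dD_i^{(1+\eta_{p_i})/2}&\text{for the Cauchy kernel},\\[2pt]
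M^{-4/7}\,V^{3/7}&\text{for the Laplacian kernel}.
\end{cases}
$$

Together with Theorem 3.2, this shows that $\gamma_{\rm cube}\to1/2$ for the Cauchy kernel with standard bases. Thus the two kernels covered by QMC Condition 1 of Huang et al. (2024) behave differently on large domains. The Laplacian kernel violates that condition, yet on a fixed domain its Halton features beat the MC rate by a power of $M$ in every dimension. We do not claim that $4/7$ is sharp.

### 2.3. Oscillatory Integrands

The upper bounds come from replacing total variation by a norm that detects cancellation. Write $t^{(j)}$ for the $j$th base-$p$ digit of $t\in[0,1)$, using terminating expansions where possible. For $\alpha=a/p^k\in[0,1)$ in lowest terms, let $\operatorname{den}(\alpha)=p^k$, with $\operatorname{den}(0)=1$. Put

$$
\chi_\alpha(t)=e\Big(\alpha\sum_{j=1}^kt^{(j)}p^{j-1}\Big),\qquad \|g\|_{(p)}=\sup_\alpha\ \operatorname{den}(\alpha)\Big|\int_0^1g\,\overline{\chi_\alpha}\Big|.
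$$

Note that $\chi_\alpha(\phi_p(n))=e(\alpha n)$. The first proposition is a completion inequality of Pólya–Vinogradov type.

**Proposition 2.6.** *Let $q_i$ be a power of $p_i$ and $q=\prod_{i=1}^sq_i$. Suppose $g_i:[0,1)\to\mathbb C$ is measurable, $|g_i|\le1$, and $g_i$ has oscillation at most $1/M$ on each $p_i$-interval of length $1/q_i$. Then*

$$
\Big|\sum_{n=1}^M\prod_{i=1}^sg_i(h_{n,i})-M\prod_{i=1}^s\int_0^1g_i\Big|\le s+C(\log2q)^{s+1}\prod_{i=1}^s\|g_i\|_{(p_i)}.
$$

The second is the main analytic estimate.

**Proposition 2.7.** *Let $I$ be a $p$-interval of length $\ell$, and let $f\in C^2(\bar I)$ be real with $\ell|f'|\le Y$. Then $\|1_Ie^{\mathrm if}\|_{(p)}\le C_p(1+Y)$. If also $0<X\le\ell^2|f''|\le\kappa X$ on $I$, then*

$$
\|1_Ie^{\mathrm if}\|_{(p)}\le C_{p,\kappa}(1+YX^{-\beta})\qquad\text{for }0\le\beta\le(1-\eta_p)/2.
$$

*Remark* 2.8 (On the proofs). Proposition 2.7 gains a power wherever the phase $zQ$ is curved. For the Gaussian kernel, $zQ$ is linear up to $O(1)$ on a window of length $z^{-1/3}$ around $1/2$. Inside this window the phase can resonate with the Halton points. A block of about $z$ points then contributes about $z^{2/3}$ terms of the same sign.

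## 3. Scrambled Halton Features

In nested uniform scrambling (Owen, 1995), the $j$th digit of each coordinate is passed through a uniformly random permutation. An independent permutation is drawn for each coordinate and each string of preceding digits. Fact 1.1 remains valid almost surely.

**Theorem 3.1.** *Use the scrambled Halton sequence in (1). For the Gaussian and Cauchy kernels, every box $\mathcal X$ and every $M\ge2$,*

$$
\mathbb E\,\mathcal E_M\le C\,\frac{\sqrt{\min(V,M)}}{M}\,\big(\log(MV)\big)^{2d+2}.
$$

**Theorem 3.2.** *Let $K$ be any of the three kernels. Let $\psi_1,\psi_2,\dots$ be arbitrary real functions on $\mathcal X$, and put $K_M(\mathbf x,\mathbf x')=M^{-1}\sum_{n\le M}\psi_n(\mathbf x)\psi_n(\mathbf x')$. If $V\ge C$ and $N\ge2$, then for at least $cN$ integers $M\in[N,2N]$,*

$$
\mathcal E_M\ge c\sqrt{\min(V,M)}/M.
$$

*Remark* 3.3 (Implications). Up to logarithms, scrambled Halton features are optimal among equally weighted sequences on every large box, even against features designed for that box. They improve on MC throughout the range $V\ll M$ and match it beyond. For the Gaussian kernel, scrambling therefore gains a power of $V$ in the uniform error.

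## A. Further Discussions

### A.1. The Constants $\eta_p$

Parseval's identity gives $\sum_a\rho_p(y+a/p)^2=1$, so $1<\Lambda_p\le\sqrt p$. We also use the known facts

$$
\Lambda_p=\frac1p\sum_{a=0}^{p-1}\csc\frac{(2a+1)\pi}{2p}\le1+\frac2\pi\log p.
$$

For the equality, see Mauduit & Rivat (2010). The middle expression is the Lebesgue constant of $p$ Chebyshev nodes, and the inequality is the classical bound for it (Rivlin, 1990). It implies $\eta_p=O(\log\log p/\log p)$, and $\Lambda_p<p^{1/3}$ for $p\ge37$. For the eleven smaller primes, the equality gives:

| $p$ | 2 | 3 | 5 | 7 | 11 | 13 | 17 | 19 | 23 | 29 | 31 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\eta_p\le$ | .50 | .47 | .43 | .41 | .39 | .38 | .36 | .36 | .35 | .34 | .34 |

These entries sum to $4.33<13/3$. Hence $\sum_p(\gamma_p-2/3)<1/3$, which gives the last assertion of Theorem 2.1.

### A.2. Domains with $V>M$

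Without scrambling, very large domains lead to hard arithmetic questions. Take the Cauchy kernel with $d=1$, $p_1=2$ and $M=2P-1$, where $P$ is a power of two. Then

$$
\sum_{n\le M}\cos(zQ(t_n))=1+2\operatorname{Re}\sum_{j<P}(j/P)^{\mathrm iz}.
$$

The last sum is a rotated partial sum of the Riemann zeta function. Square-root cancellation for $z$ up to arbitrary powers of $M$ is a problem of Lindelöf type. Theorem 3.1 avoids it.

## B. Proofs for Section 2

For $j\in\{0,2\}$ and $|z_i|\le2D_i$, let

$$
S(\mathbf z,j)=\sum_{n=1}^Me^{\mathrm i\mathbf z^\top Q(\mathbf t_n)}e(jb_n)-M\int_{[0,1]^s}e^{\mathrm i\mathbf z^\top Q(\mathbf t)}e(jb)\,\mathrm d\mathbf t\,\mathrm db.
$$

The product formula for cosines gives

$$
M(K_M-K)(\mathbf x,\mathbf x')=\operatorname{Re}\big[S(\mathbf x-\mathbf x',0)+S(\mathbf x+\mathbf x',2)\big]. \tag{B.1}
$$

### B.1. Proof of Proposition 2.6

Replace each $g_i$ by its averages on the $p_i$-intervals of length $1/q_i$. This preserves the integrals and changes the sum by at most $s$. The $\chi_\alpha$ with $\operatorname{den}(\alpha)\le q_i$ form an orthonormal basis of these step functions. After expanding, it remains to bound

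$$
\sum_{(\alpha_1,\dots,\alpha_s)\ne\mathbf 0}\ \prod_i\Big|\int g_i\overline{\chi_{\alpha_i}}\Big|\cdot\Big|\sum_{n=1}^Me\Big(n\sum_i\alpha_i\Big)\Big|.
$$

Fix the denominators of the $\alpha_i$, and let $r>1$ be their product. The product of the coefficients is at most $r^{-1}\prod_i\|g_i\|_{(p_i)}$. By coprimality, the sums $\sum_i\alpha_i$ are distinct nonzero multiples of $1/r$ modulo one. The geometric sums therefore total at most

$$
\sum_{a=1}^{r-1}\frac{r}{2\min(a,r-a)}\le r(1+\log r).
$$

There are at most $C(\log2q)^s$ choices of denominators. □

### B.2. Proof of Proposition 2.7

A *digit product* is a unimodular multiple of a function $e(\sum_j\theta_jt^{(j)})$, where the $\theta_j$ are real and $\sum_j|\theta_j|<\infty$. This class contains $\chi_\alpha$ and $e(\xi t)$. It is closed under multiplication, and under restriction to a $p$-interval followed by rescaling. The digits are independent under Lebesgue measure, so for a digit product $G$ and a $p$-interval $I$ of length $p^{-j}$,

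$$
\Big|\int_IG(t)e(\xi t)\,\mathrm dt\Big|=p^{-j}\prod_{k>j}\rho_p(\theta_k+\xi p^{-k}). \tag{B.2}
$$

For $A\subset\{1,\dots,m\}$, we also have

$$
\int_0^{p^m}\prod_{k\in A}\rho_p(\theta_k+\xi p^{-k})\,\mathrm d\xi\le p^{m-|A|}\Lambda_p^{|A|}. \tag{B.3}
$$

To see this, write $\xi=\xi'+ap^{m-1}$ with $0\le\xi'<p^{m-1}$ and $0\le a<p$. Only the factor $k=m$ depends on $a$. Summing over $a$ contributes at most $\Lambda_p$ if $m\in A$, and $p$ otherwise. Induction on $m$ gives (B.3).

**Lemma B.1.** *Let $f\in C^2[0,1]$ be real with $1\le X\le|f''|\le\kappa X$, and let $v\in C^1[0,1]$. For every digit product $G$,*

$$
\Big|\int_0^1v\,e^{\mathrm if}G\Big|\le C_{p,\kappa}\big(\|v\|_\infty+\|v'\|_\infty\big)X^{-(1-\eta_p)/2}.
$$

*Proof.* Normalize so that $\|v\|_\infty+\|v'\|_\infty=1$, and let constants depend on $p$ and $\kappa$. Choose $P=p^m$ with $\sqrt X\le P<p\sqrt X$. For integers $0\le a<P$, put $\xi_a=f'(a/P)/(2\pi P)$. These points are monotone in $a$, with consecutive gaps between $1/(2\pi p^2)$ and $\kappa/(2\pi)$.

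Substitute $t=(a+y)/P$ with $0\le y<1$. Then $G(t)$ is a unimodular multiple of one digit product $G_1(y)$, the same for all $a$. Denote its phases by $\theta_k$. Also $v(t)e^{\mathrm if(t)}=v_a(y)e(\xi_ay)$, where $|v_a|+|v_a'|\le C$ because $|f''|\le\kappa P^2$. Integration by parts gives

$$
\Big|\int_0^1ve^{\mathrm if}G\Big|\le\frac CP\sum_a\sup_{0\le u\le1}\Big|\int_0^uG_1(y)e(\xi_ay)\,\mathrm dy\Big|.
$$

Each $[0,u)$ is a disjoint union of $p$-intervals, with at most $p$ of each length. By (B.2), the right side is at most

$$
\frac CP\sum_{j\ge0}p^{-j}\sum_a\Pi_j(\xi_a),\qquad\text{where }\ \Pi_j(\xi)=\prod_{j<k\le m}\rho_p(\theta_k+\xi p^{-k}).
$$

For $j\ge m$, the inner sum equals $P$.

Let $j<m$. The function $\Pi_j$ has period $P$, and $\rho_p$ is $\pi p$-Lipschitz. Applying (B.3) to $\Pi_j$, and to each product with one factor removed, gives

$$
\int_0^P(\Pi_j+|\Pi_j'|)\le p^j\Lambda_p^{m-j}+\sum_{k>j}\pi p^{1-k}\,p^{j+1}\Lambda_p^{m-j-1}\le Cp^j\Lambda_p^{m-j}.
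$$

With $c_0=1/(2\pi p^2)$, we have $\Pi_j(\xi_a)\le\int_{\xi_a}^{\xi_a+c_0}(c_0^{-1}\Pi_j+|\Pi_j'|)$. These intervals do not overlap and are covered by $O(1)$ periods. Hence $\sum_a\Pi_j(\xi_a)\le Cp^j\Lambda_p^{m-j}$.

Since $\Lambda_p>1$, summing over $j$ bounds the integral by $C\Lambda_p^m/P=CP^{\eta_p-1}$. □

We now prove the proposition. The coefficient at $\alpha=0$ is at most one. If $\operatorname{den}(\alpha)=p^k>1$, then $\overline{\chi_\alpha}(t)=G(t)u(p^{k-1}t)$. Here $G$ is a digit product in the first $k-1$ digits, and $u$ is unimodular and 1-periodic with mean zero.

The function $U(y)=\int_0^yu$ vanishes at the integers. Therefore $p^{1-k}G(t)U(p^{k-1}t)$ is a continuous antiderivative of $\overline{\chi_\alpha}$. By Cauchy–Schwarz, the Fourier coefficients of $U$ satisfy

$$
\sum_j|\hat U(j)|\le\frac12+\sum_{j\ne0}\frac{|\hat u(j)|}{2\pi|j|}\le1.
$$

Integrating by parts and expanding $U$ in its Fourier series gives

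$$
p^k\Big|\int_Ie^{\mathrm if}\overline{\chi_\alpha}\Big|\le2p+p\sup_{G}\Big|\int_If'e^{\mathrm if}G\Big|,
$$

where the supremum is over all digit products. The supremum is at most $Y$. This proves the first claim, and also the second when $X<1$. For $X\ge1$, rescale $I$ to $[0,1]$ and apply Lemma B.1 with $v$ the derivative of the rescaled phase. The hypotheses force $X\le2Y$, so $\|v\|_\infty+\|v'\|_\infty\le(1+2\kappa)Y$. □

### B.3. Proof of Theorems 2.1 and 2.5

If $V>M^2$, all the claims follow from $\mathcal E_M\le3$. Assume $V\le M^2$. By (B.1), it suffices to bound $S(\mathbf z,j)$.

**Decomposing the unit interval.** Let $Z=\{0,1/2,1\}$. Partition $[0,1]\setminus Z$ into the maximal $p$-intervals $I$ satisfying $\operatorname{dist}(I,Z)\ge|I|$. If $|I|=\ell$, maximality shows that each point of $\bar I$ has distance between $\ell$ and $2p\ell$ from $Z$. Hence there are $O(1)$ intervals of each length.

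Call $I$ *central* if $1/2$ is a nearest point of $Z$, and *outer* otherwise. Central intervals lie in $[1/6,5/6]$, and outer intervals lie in $(0,1/3]\cup[2/3,1)$. Uniformly on $I$, the derivatives have the following orders:

| Kernel | Outer: $\ell Q'$ and $\ell^2\lvert Q''\rvert$ | Central: $\ell Q'$ | Central: $\ell^2\lvert Q''\rvert$ |
|---|---|---|---|
| Gaussian | $(\log(1/\ell))^{-1/2}$ | $\ell$ | $\ell^3$ |
| Cauchy | $1$ | $\ell$ | $\ell^2$ |
| Laplacian | $1/\ell$ | $\ell$ | $\ell^3$ |

The last two rows follow by differentiation. The first follows from $Q''=Q\,(Q')^2$ and the Mills ratio estimates $Q'(t)\asymp1/(t|Q(t)|)$ and $|Q(t)|\asymp\sqrt{\log(1/t)}$ for $t\le1/3$.

**Bounding one factor.** Let $|z|\le2D$ with $D\ge1$, and apply Proposition 2.7 to $f=zQ$. The case $z=0$ is covered by its first claim.

On central Gaussian and Laplacian intervals, take $\beta=1-\gamma_p\le1/3$. Then

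$$
YX^{-\beta}\le C|z|\ell\,(|z|\ell^3)^{-\beta}\le CD^{\gamma_p}.
$$

In all other cases take $\beta=(1-\eta_p)/2$. On central Cauchy intervals, $YX^{-\beta}\le C|z|^{1-\beta}\ell^{1-2\beta}\le CD^{1-\beta}$. On outer intervals, $YX^{-\beta}\asymp X^{1-\beta}$. Altogether,

$$
\|1_Ie^{\mathrm izQ}\|_{(p)}\le C\times
\begin{cases}
D^{\gamma_p}&\text{(Gaussian)},\\
D^{(1+\eta_p)/2}&\text{(Cauchy)},\\
(D/\ell)^{3/4}&\text{(Laplacian)}.
\end{cases} \tag{B.4}
$$

The first claim of Proposition 2.7 also gives $\|e(j\,\cdot)\|_{(p_s)}\le C$ for $j\in\{0,2\}$.

**Combining the bounds.** In each of the first $d$ coordinates, discard $Z$ and the intervals shorter than $1/M$. The discarded set is covered by $O(1)$ $p_i$-intervals of length at most $1/M$. By Fact 1.1, removing it changes $S(\mathbf z,j)$ by $O(1)$.

There remain $O((\log M)^d)$ boxes $I_1\times\dots\times I_d$. On each retained interval, $|z_i|Q'\le CM^4$. Proposition 2.6 therefore applies with $q_i\asymp M^5$ to $g_i=1_{I_i}e^{\mathrm iz_iQ}$ and $g_s=e(j\,\cdot)$. Each box contributes at most $C(\log M)^{d+2}$ times the product of the bounds (B.4). This proves the Gaussian and Cauchy cases.

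For the Laplacian kernel, a box of volume $v$ contributes at most $C(\log M)^{d+2}(V/v)^{3/4}$. By Fact 1.1 it also contributes at most $2Mv+1$. Taking a geometric mean with weights $4/7$ and $3/7$ gives

$$
\min\{(V/v)^{3/4},Mv\}\le(VM)^{3/7}.
$$

Summing over the boxes completes the proof. □

### B.4. Proof of Theorem 2.2

For a block $B=\{M+1,\dots,M+L\}$ and a bounded function $F$ on $[0,1]^d$, put

$$
R_B(F)=\sum_{n\in B}F(\mathbf t_n)-L\int F,\qquad E_B=M\mathcal E_M+(M+L)\mathcal E_{M+L}.
$$

Apply (B.1) at $(\mathbf z/2,-\mathbf z/2)$ and at $(\mathbf0,\mathbf0)$, and subtract. Doing this at both ends of the block gives

$$
\big|R_B\big(\cos(\mathbf z^\top Q)\big)\big|\le2E_B\qquad\text{whenever }|z_i|\le2D_i\text{ for all }i. \tag{B.5}
$$

We will bound $E_B$ from below for one fixed $L$ and at least $cN$ integers $M\in[N,2N-L]$. This suffices: one of the two terms of $E_B$ is at least $E_B/2$, and each integer occurs as $M$ or $M+L$ at most twice.

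Set $H=D/2$ and $\delta=H^{-1/3}$, with $D$ large. Fix an even, smooth, compactly supported $w$ with $0\le w\le1$ and $w=1$ on $[-3,3]$. Since $Q'(1/2)=\sqrt{2\pi}<3$, we have $w(Q(t)/\delta)=1$ whenever $|t-1/2|\le\delta$. For a set $J$ of coordinates with $D_i=D$, and for $\boldsymbol\xi\in\mathbb R^J$, define

$$
F_{\boldsymbol\xi}(\mathbf t)=\cos\Big(2\pi\sum_{i\in J}\xi_i(t_i-\tfrac12)\Big)\prod_{i\in J}w(Q(t_i)/\delta).
$$

The next lemma is where the inflection point enters.

**Lemma B.2.** *If $\|\boldsymbol\xi\|_\infty\le H$ and $L\le H^d$, then $|R_B(F_{\boldsymbol\xi})|\le C(E_B+1)$.*

*Proof.* Write $\Phi(\omega)-1/2=\omega/\sqrt{2\pi}+r(\omega)$, where $r$ is smooth and odd, and $r(\omega)=O(|\omega|^3)$. For $|\xi|\le H$, let $v_\xi(y)=w(y)e(\xi r(\delta y))$. Since $H\delta^3=1$, every derivative of $v_\xi$ is bounded uniformly in $\xi$ and $H$. Consequently

$$
v_\xi(y)=\int a_\xi(\tau)e^{\mathrm i\tau y}\,\mathrm d\tau,\qquad|a_\xi(\tau)|\le C_k(1+|\tau|)^{-k}\quad\text{for every }k.
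$$

The function $a_\xi$ is real, because $v_\xi(-y)=\overline{v_\xi(y)}$. Substitute $y=Q(t_i)/\delta$, multiply over $i\in J$ and take real parts. This gives

$$
F_{\boldsymbol\xi}(\mathbf t)=\int_{\mathbb R^J}\prod_{i\in J}a_{\xi_i}(\tau_i)\,\cos\Big(\sum_{i\in J}\big(\sqrt{2\pi}\,\xi_i+\tau_i/\delta\big)Q(t_i)\Big)\,\mathrm d\boldsymbol\tau.
$$

For $\|\boldsymbol\tau\|_\infty\le H^{2/3}$, the frequencies have modulus at most $4H=2D$, so (B.5) applies. The remaining $\boldsymbol\tau$ have total weight $O(H^{-d})$, and for them we use the trivial bound $2L$. □

**Proof of (i).** Let $J=\{i\}$ with $D_i=D$, and write $p=p_i$. Let $q$ be the largest power of $p$ not exceeding $H$, and let $L=\lfloor q/2\rfloor$. Take any $M$ whose residue modulo $p^3q$ lies in $[0,q/2-1]$. For $N\ge CD$, there are at least $cN$ such $M$ in $[N,2N-L]$.

Then $B\subset[jq,(j+1)q)$ for some $j$ divisible by $p^3$. For every $n\in B$, the fractional part of $qt_{n,i}$ is $\phi_p(j)\in[0,1/8)$. Hence $\cos(2\pi qt_{n,i})\ge1/\sqrt2$.

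The window $[1/2-\delta,1/2+\delta]$ contains a $p$-interval of length at least $\delta/p$. By Fact 1.1,

$$
(-1)^q\sum_{n\in B}F_q(\mathbf t_n)\ge\frac{L\delta/p-1}{\sqrt2}.
$$

Integration by parts gives $|\int F_q|\le C/q$. Thus $|R_B(F_q)|\ge cD^{2/3}$, and Lemma B.2 yields $E_B\ge cD^{2/3}$ for large $D$. □

**Proof of (ii).** We may assume $\varepsilon<1/3$. Let $J=\{1,\dots,d\}$. Let $q_i$ be the largest power of $p_i$ not exceeding $H^{1-\varepsilon/d}$, and put $q=\prod_{i\le d}q_i$. Choose $\alpha_i$ with denominator $q_i$ so that $\sum_i\alpha_i\equiv1/q\pmod1$. Then

$$
\prod_{i\le d}\chi_{\alpha_i}(t_{n,i})=e(n/q).
$$

Choose $p_i$-intervals $I_i\subset[1/2-\delta,1/2+\delta]$ of lengths $1/l_i\in[\delta/p_i,\delta]$, and put $l=\prod_il_i$. Note that $l_i/q_i\to0$ as $D\to\infty$.

Let $m_i$ be the least power of $p_i$ with $m_i\ge8d$. Fix a smooth $u$ with compact support in $(0,1)$, such that $0\le u\le1$ and $u=1$ on every $[1/m_i,1-1/m_i]$. With $\{\cdot\}$ denoting fractional part, define

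$$
T_i(t)=1_{I_i}(t)\chi_{\alpha_i}(t)u(\{q_it\}),\qquad T(\mathbf t)=\prod_iT_i(t_i),\qquad T^{\rm ev}(\mathbf t)=\frac{T(\mathbf t)+T(\mathbf1-\mathbf t)}2.
$$

Each $T_i$ is smooth. It has integral zero, as one sees by summing over the last digit on which $\chi_{\alpha_i}$ depends.

Let $L=\lfloor q/16\rfloor$, and take any $M$ whose residue modulo $q$ lies in $[0,q/16-1]$. Since $q\le N/4$, there are at least $cN$ such $M$ in $[N,2N-L]$.

*Lower bound for $R_B(T^{\rm ev})$.* The value $T(\mathbf t_n)$ is a nonnegative multiple of $e(n/q)$. If $q_it\notin\mathbb Z$, the map $t\mapsto1-t$ complements the first $\log_{p_i}q_i$ digits. Otherwise $T_i(1-t)=0$. Hence $T(\mathbf1-\mathbf t_n)$ is a nonnegative multiple of $e(-(n+1)/q)$. For $n\in B$, both exponentials have real part at least $1/\sqrt2$.

At least $L/l-1$ indices $n\in B$ have $\mathbf t_n\in\prod_jI_j$. For a given $i$, consider the further condition

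$$
\{q_it_{n,i}\}\in[0,1/m_i)\cup[1-1/m_i,1).
$$

By Fact 1.1, the integers satisfying both conditions form a set of density $2/(m_il)$ and period $m_iq_il/l_i$. Since $d\ge2$, this period is $o(q)$, so it is at most $L$ for large $D$. The set therefore contains at most $4L/(m_il)\le L/(2dl)$ elements of $B$. Summing over $i$, we find that $|T(\mathbf t_n)|=1$ for at least $L/(2l)-1$ indices in $B$. Thus

$$
\operatorname{Re}R_B(T^{\rm ev})\ge cL/l\ge cH^{2d/3-\varepsilon}. \tag{B.6}
$$

*Upper bound for $R_B(T^{\rm ev})$.* Let $\tilde T_i(\xi)=\int T_i(t)e(-\xi(t-\frac12))\,\mathrm dt$. Summing over the free digits gives

$$
|\tilde T_i(\xi)|=\frac1{l_i}\Big|\int u(y)e(-\xi y/q_i)\,\mathrm dy\Big|\prod_{k:\ l_i<p_i^k\le q_i}\rho_{p_i}\big(\alpha_ip_i^{k-1}-\xi p_i^{-k}\big).
$$

By (B.3), the last product integrates to at most $l_i(q_i/l_i)^{\eta_{p_i}}$ over any interval of length $q_i$. The transform of $u$ decays faster than any power, $q_i/l_i\le H^{2/3}$, and $H/q_i\ge H^{\varepsilon/d}$. For $\tilde T(\boldsymbol\xi)=\prod_i\tilde T_i(\xi_i)$, it follows that

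$$
\int|\tilde T|\le CH^{\frac23\sum_i\eta_{p_i}},\qquad\int_{\|\boldsymbol\xi\|_\infty>H}|\tilde T|\le CH^{-d}.
$$

The cutoff in $F_{\boldsymbol\xi}$ equals one on the support of $T^{\rm ev}$. Fourier inversion therefore gives $T^{\rm ev}=\int\tilde T(\boldsymbol\xi)F_{\boldsymbol\xi}\,\mathrm d\boldsymbol\xi$. Use Lemma B.2 for $\|\boldsymbol\xi\|_\infty\le H$ and the trivial bound $2L$ elsewhere. This yields

$$
|R_B(T^{\rm ev})|\le CH^{\frac23\sum_i\eta_{p_i}}(E_B+1).
$$

Comparison with (B.6) gives $E_B+1\ge cH^{\frac23\sum_i(1-\eta_{p_i})-\varepsilon}$. The exponent is positive, so the added one can be dropped for large $D$. □

## C. Proofs for Section 3

### C.1. Proof of Theorem 3.1

In this subsection, $\mathbf h_n$ denotes the scrambled points and $\|\cdot\|_m$ is the $L^m$ norm over the scrambling.

**Lemma C.1.** *Let $T\ge M\ge2$. Suppose $g_i:[0,1]\to\mathbb C$ is $T$-Lipschitz, $|g_i|\le1$, and $g_i$ has total variation at most $W_i$, where $W_i\ge1$. For $m\ge2$,*

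$$
\Big\|\sum_{n=1}^M\prod_{i=1}^sg_i(h_{n,i})-M\prod_{i=1}^s\int g_i\Big\|_m\le C(\sqrt m\log T)^s\min\Big(M,\prod_iW_i\Big)^{1/2}.
$$

*Proof.* Let $g_{i,k}$ be obtained by averaging $g_i$ on the $p_i$-intervals of length $p_i^{-k}$. Put $\Delta_{i,0}=\int g_i$ and $\Delta_{i,k}=g_{i,k}-g_{i,k-1}$. Truncating at the first level with $p_i^k\ge T^2$ changes the sum by at most $s$. It remains to bound $O((\log T)^s)$ sums

$$
\sum_{n=1}^M\prod_{i\in J}\Delta_{i,k_i}(h_{n,i}),\qquad J=\{i:k_i\ge1\}\ne\emptyset.
$$

The omitted constant factors have modulus at most one. By Fact 1.1, the summand has period $r=\prod_ip_i^{k_i}$ and sums to zero over a period. Remove all complete periods. Split the remaining indices into $O(1)$ classes according to the $k_i$th base-$p_i$ digit of $n$, for $i\in J$. Within a class, the sum has the form

$$
\sum_{\mathbf a\in\mathcal A}\prod_{i\in J}\zeta_{i,a_i},\qquad a_i=n\bmod p_i^{k_i-1},
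$$

where $\mathcal A$ is a deterministic set of at most $M$ distinct tuples.

Condition on the permutations of the first $k_i-1$ digits in each coordinate. Different values of $a_i$ then specify different $p_i$-intervals of length $p_i^{1-k_i}$. The variable $\zeta_{i,a}$ is the value of $\Delta_{i,k_i}$ on a uniformly random child of that interval. These variables are independent and centered. Moreover $|\zeta_{i,a}|\le o_{i,a}$, the oscillation of $g_i$ on the interval, and we have $o_{i,a}\le2$ and $\sum_ao_{i,a}^2\le2W_i$.

For any family $(Y_a)$ independent of $(\zeta_{i,a})_a$, Hoeffding's and Minkowski's inequalities give

$$
\Big\|\sum_a\zeta_{i,a}Y_a\Big\|_m^2\le Cm\sum_ao_{i,a}^2\|Y_a\|_m^2.
$$

Apply this once for each $i\in J$. The squared conditional $L^m$ norm of the class sum is at most

$$
(Cm)^{|J|}\sum_{\mathbf a\in\mathcal A}\prod_{i\in J}o_{i,a_i}^2\le Cm^s\min\Big(M,\prod_iW_i\Big).
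$$

Remove the conditioning and sum over the classes and levels. □

Let $Q_M$ equal $Q$ on $[1/M,1-1/M]$, extended continuously by constants. By Fact 1.1, replacing $Q$ by $Q_M$ changes $S(\mathbf z,j)$ by $O(1)$, uniformly in $\mathbf z$. Both kernels satisfy $Q'(t)\le C/\min(t,1-t)$, so $|Q_M|\le C\log M$. Lemma C.1 applies to $g_i=e^{\mathrm iz_iQ_M}$ and $g_s=e(j\,\cdot)$, with

$$
W_i=CD_i\log M\quad(i\le d),\qquad W_s=C,\qquad T=CMV.
$$

The modified $S(\mathbf z,j)$ is $CM\log M$-Lipschitz in $\mathbf z$. Up to $O(1)$, its supremum is thus a maximum over a grid of spacing $M^{-2}$, which has at most $CVM^{2d}$ points. Take $m=2+\log(MV)$, so that $(CVM^{2d})^{1/m}\le C$. Bounding the maximum by the $\ell^m$ norm gives

$$
\mathbb E\sup_{\mathbf z}|S(\mathbf z,j)|\le C\big(\log(MV)\big)^{3s/2+d/2}\sqrt{\min(V,M)}.
$$

Since $3s/2+d/2\le2d+2$, the theorem follows from (B.1). □

### C.2. Proof of Theorem 3.2

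Choose a constant $R\ge1$ such that $\sum_{\mathbf j\in\mathbb Z^d\setminus\{\mathbf0\}}K(R\mathbf j,\mathbf0)\le1/2$. The set $\mathcal X\cap R\mathbb Z^d$ has at least $V/R^d$ points. Let $L=\lfloor\frac12\min(V/R^d,N)\rfloor$, which is at least one when $V\ge2R^d$, and select $2L$ of these points. By diagonal dominance, all eigenvalues of their kernel matrix $\mathbf K$ are at least $1/2$.

Let $\mathbf K_M$ be the corresponding matrix for $K_M$. The matrix $(M+L)\mathbf K_{M+L}-M\mathbf K_M$ has rank at most $L$. By the Eckart–Young theorem, its Frobenius distance from $L\mathbf K$ is at least $L^{3/2}/2$. The difference has $4L^2$ entries, so one of them has modulus at least $\sqrt L/4$. Hence

$$
M\mathcal E_M+(M+L)\mathcal E_{M+L}\ge\sqrt L/4\qquad\text{for every }M\ge1.
$$

Let $M$ range over $[N,2N-L]$ and count as at the start of Appendix B.4. Since $L\asymp\min(V,N)$, the theorem follows. □
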